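\documentclass{article}
\usepackage{amssymb,amsmath,amsfonts}

\def\vep{\varepsilon}
\def\R{\mathbb{R}}
\def\cM{\mathcal{M}}
\def\cC{\mathcal{C}}
\def\<{\langle}
\def\>{\rangle}

\newtheorem{ass}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}

\title{\bf Gain bounds for a reduced-order observer of a torque-limited manipulator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reduced-order velocity observer of Cristofaro and De Luca uses a gain that grows linearly with the joint speed. We study how much of this gain is needed when the torques are bounded. For planar two-link arms, a constant gain of the order of the square root of the torque bound, plus a friction term, gives local exponential stability even if the speed is unbounded. Without friction, the least stabilizing gain for these arms, over all linear and nonlinear gain functions, is of order $\min\{v_{\max},\sqrt{\tau_{\max}}\}$. This improvement does not extend to general manipulators. Certain spatial two-joint arms and planar arms with three or more links, when frictionless and fitted with suitably large rotor inertias, need a gain linear in the speed even at zero net torque.
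\end{abstract}

\section{Introduction}
An encoder is often the only sensor at a robot joint, and the velocity must then be reconstructed by an observer. The gain with which the measured position enters the estimate also multiplies the encoder error. It is therefore natural to ask how small this gain can be.

Classical model-based observers dominate the Coriolis terms with a gain tuned on a speed bound $v_{\max}$, see \cite{NT,BN,EL,Celani}. The bound can be avoided by changing the observer. The designs in \cite{AOV,SAK} converge globally, using additional states and state-dependent gains. For two-link arms one can also change the velocity variables \cite{BBL,Yang}, in which case the derivative of the estimated joint velocity with respect to the measured position grows with the speed.

Cristofaro and De Luca \cite{CDL} keep a simple reduced-order structure and prove local exponential stability with a gain affine in $v_{\max}$. Since open-loop torques need not keep the speed bounded, they add a switching logic that raises the gain in step with the estimated speed, and they demonstrate it on a planar two-link arm. They also observe that their gain is probably conservative, and propose nonlinear gain functions as a way to lower it.

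In this paper we determine, for several families of arms, how far the gain of that observer can be lowered when the gravity-compensated torque is bounded by $\tau_{\max}$.
\begin{itemize}
\item For every planar two-link arm, neither a speed bound nor a switching logic is needed. A constant gain of order $\sqrt{\tau_{\max}}$, plus a friction term, gives local exponential stability, and the guaranteed region of attraction grows with the initial speed (Theorem~\ref{thm:upper}). If the rotor inertias are large, the observer started at zero converges for every initial state of the arm (Proposition~\ref{prop:zero}).
\item For the same arms without friction, the least stabilizing gain is of exact order $\min\{v_{\max},\sqrt{\tau_{\max}}\}$. Nonlinear gain functions can save at most a constant factor, which depends on the arm (Theorem~\ref{thm:exact}).
\item For planar arms with at least three links, and for two-joint arms satisfying an area condition, the linear growth in \cite{CDL} is necessary even when $\tau_{\max}=0$. This is proved for frictionless arms with suitably large rotor inertias (Theorem~\ref{thm:linear}).
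\end{itemize}
To our knowledge, neither the square-root law nor these lower bounds have appeared before. The positive result comes from an exact cancellation of the Coriolis terms over each free swing of the elbow. The mechanism is akin to the composition condition in the center problem for Abel equations \cite{AL}. The lower bounds use standard tools, namely Floquet theory and Lyapunov--Schmidt reduction \cite{CH}.

Section~\ref{sec:setup} recalls the model and the observer. The constant gain is analyzed in Section~\ref{sec:upper} and the lower bounds are derived in Section~\ref{sec:lower}. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:concl} discusses what remains open.

\section{Manipulator and observer setup}\label{sec:setup}
A manipulator with $n$ revolute joints, position $q\in\R^n$ and velocity $v=\dot q$ obeys
\begin{equation}\label{eq:model}
M(q)\dot v+C(q,v)v+Fv=u,\qquad u=\tau-g(q).
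\end{equation}
The inertia matrix $M$ is smooth, periodic and positive definite, $F\succeq0$ is constant, and $u$ is the net torque. The matrix $C$ is built from the Christoffel symbols of $M$, so that $C(q,v)w=C(q,w)v$ and $\dot M=C+C^T$. A solution with $u=0$ and $F=0$ is called a {\it free motion}. We replace the usual speed bound by the following condition.

\begin{ass}\label{ass:torque}
The net torque is measurable, and $\|u(t)\|\le\tau_{\max}+d\|v(t)\|$ for all $t\ge0$, with constants $\tau_{\max},d\ge0$.
\end{ass}
Since $g$ is bounded, this holds with $d=0$ for any command sent through saturating actuators.

The observer of \cite{CDL}, with measurement $y=q$ and gain function $k$, is
\begin{equation}\label{eq:obs}
\begin{aligned}
M(y)\dot z&=-C(y,\hat v)\hat v-F\hat v-M(y)K\hat v+u,\\
\hat v&=z+k(y),\qquad K=\partial k/\partial y .
\end{aligned}
\end{equation}
Its error $\vep=v-\hat v$ satisfies
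\begin{equation}\label{eq:err}
M(q)\dot\vep=-C(q,2v-\vep)\vep-F\vep-M(q)K\vep .
\end{equation}
The same equation describes a switched gain $K(t)$, provided $z$ is reset at the switching times so that $\hat v$ is continuous.

Let $\|C(q,v)\|\le c_0(q)\|v\|$ and $\eta>0$. By \cite[Theorem 3.1]{CDL}, the choice $k(y)=k_0y$ with
\begin{equation}\label{eq:CDL}
k_0=\max_q\frac{c_0(q)(v_{\max}+\eta)-\lambda_{\min}(F)}{\lambda_{\min}(M(q))}
\end{equation}
makes $\vep=0$ locally exponentially stable along all motions with $\|v\|\le v_{\max}$.

For $F=0$, define the {\it least gain} $k^\star(v_{\max},\tau_{\max})$ as the infimum of $\sup_y\|K(y)\|$ over all $C^1$ gain functions that make $\vep=0$ Lyapunov stable along every motion with $\|v\|\le v_{\max}$ and $\|u\|\le\tau_{\max}$. Taking $\eta=v_{\max}$ in \eqref{eq:CDL} gives
\begin{equation}\label{eq:known}
k^\star(v_{\max},\tau_{\max})\le\mathrm{const}\cdot v_{\max}.
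\end{equation}

Write $\theta_i=\ell_i^Tq=q_1+\dots+q_i$ for the absolute link angles. By a {\it planar arm} we mean one with $M=D+N(q)$, where $D=\mathrm{diag}(D_1,\dots,D_n)\succeq0$ contains the reflected rotor inertias, possibly zero, and
\begin{equation}\label{eq:planar}
N(q)=\sum_{i,j=1}^na_{ij}\cos(\theta_j-\theta_i)\,\ell_i\ell_j^T,\qquad a_{ij}=a_{ji}>0 .
\end{equation}
This is the link inertia of a planar serial chain whose centers of mass lie along the links. The Coriolis matrix of $N$ is
\begin{equation}\label{eq:CN}
C_N(q,\dot q)=\sum_{i<j}a_{ij}\sin(\theta_j-\theta_i)\big(\dot\theta_i\,\ell_j\ell_i^T-\dot\theta_j\,\ell_i\ell_j^T\big).
\end{equation}

Large rotor inertias, as produced by high gear ratios, correspond to an inertia $D/\delta+N$ with $D\succ0$ and small $\delta>0$. Multiplying \eqref{eq:model} by $\delta$ only rescales $u$ and $F$, so in this regime we write
\begin{equation}\label{eq:geared}
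M(q)=D+\delta N(q).
\end{equation}

\section{Constant gain for a planar two-link arm}\label{sec:upper}
Consider a planar arm with $n=2$, and put $c=\cos q_2$ and $a=a_{12}$. Then $M(q)=\cM(c)$ and $C(q,v)=-\sin q_2\,\cC(v)$, where
$$
\cM(c)=\cM(0)+ac\begin{pmatrix}2&1\\1&0\end{pmatrix},\qquad
\cC(v)=a\begin{pmatrix}v_2&v_1+v_2\\-v_1&0\end{pmatrix}.
$$
The factor $-\sin q_2$ also appears in $\dot c=-\sin q_2\,v_2$. With $k(y)=k_0y$, equations \eqref{eq:model} and \eqref{eq:err} therefore become
\begin{equation}\label{eq:split}
\frac{d}{dt}(c,v,\vep)=-\sin q_2\;X+\big(0,\ M^{-1}(u-Fv),\ -k_0\vep-M^{-1}F\vep\big),
\end{equation}
where $X$ is the vector field of the auxiliary system
\begin{equation}\label{eq:aux}
c'=v_2,\qquad \cM(c)v'=-\cC(v)v,\qquad \cM(c)\vep'=-\cC(2v-\vep)\vep .
\end{equation}
This system makes sense wherever $\cM(c)\succ0$, including some values of $c$ outside $[-1,1]$. We will construct a first integral of $X$ that is comparable to $\|\vep\|^2$. The Coriolis terms then contribute nothing to its derivative, whatever the speed.

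\subsection{A conserved measure of the error}
Let $m(c)=\cM_{11}(c)$, which is increasing with slope $2a$, and set
$$
s=\sqrt{v^T\cM v},\qquad p=(\cM v)_1,\qquad \zeta=v_2\sqrt{\det\cM/m}.
$$
The variables $p$ and $\zeta$ are those used in \cite{Yang}. Substitution in \eqref{eq:aux} shows that $s$ and $p$ are first integrals. Moreover,
\begin{equation}\label{eq:zeta}
\zeta^2=s^2-\frac{p^2}{m},\qquad \zeta'=\frac{ap^2}{\sqrt{m^3\det\cM}} .
\end{equation}
The second identity follows by differentiating the first where $\zeta\ne0$, and by continuity elsewhere.

Fix $c_1<c_2<-1$ such that $\cM\succ0$ on $[c_1,1]$. For $v\ne0$ the ratio $P=p^2/s^2$ is a first integral, and $P\le m(c)$. Starting from $c\in[-1,1]$ and $v\neq0$, we follow \eqref{eq:aux} to a transversal surface. There are two overlapping cases.
\begin{enumerate}
\item Let $P\ge m(c_1)$. Follow the flow backward if $\zeta>0$ and forward if $\zeta<0$. Then $c$ decreases, and it stays in $[c_1,1]$ because $m(c)\ge P$. By \eqref{eq:zeta}, $\zeta'/s^2$ has a positive lower bound. Hence the orbit reaches $\{\zeta=0\}$ transversally, at a signed time $\sigma_1(c,v)$.
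\item Let $P\le m(c_2)$. While $c\in[-1,1]$ we have $\zeta^2\ge s^2(1-m(c_2)/m(-1))>0$. Hence, in the appropriate time direction, $c$ moves monotonically to $0$ and reaches it transversally, at a signed time $\sigma_2(c,v)$.
\end{enumerate}
By the implicit function theorem, each $\sigma_i$ is smooth on a neighborhood of the set where it has been defined, and $X\sigma_i=-1$.

Let $W_i(c,v,\vep)$ be the $\vep$-component of the solution of \eqref{eq:aux} at time $\sigma_i$. The function $\vep\equiv0$ solves the last equation of \eqref{eq:aux}, and the two sets above are compact when $s=1$. So $W_i$ is defined and smooth for $s=1$ and $\|\vep\|\le\vartheta$, for some $\vartheta>0$. Multiplying $(v,\vep)$ by a positive number only rescales time in \eqref{eq:aux}. Thus $W_i$ is defined for $\|\vep\|\le\vartheta s$ and is homogeneous of degree one in $(v,\vep)$. By construction $XW_i=0$.

We have $W_i(c,v,0)=0$. The matrix $G_i=\partial_\vep W_i(c,v,0)$ is a transition matrix of a linear equation, so it is invertible. Compactness and homogeneity show that $G_i$ and $G_i^{-1}$ are bounded, and that
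$$
W_i=G_i\vep+O(\|\vep\|^2/s),\quad \partial_\vep W_i=G_i+O(\|\vep\|/s),\quad \partial_vW_i=O(\|\vep\|/s).
$$
Take a smooth $\chi_1:\R\to[0,1]$ equal to $0$ up to $m(c_1)$ and to $1$ from $m(c_2)$ on, and define
$$
V=\chi_1(P)\|W_1\|^2+(1-\chi_1(P))\|W_2\|^2 .
$$
Then $XV=0$, because $XP=0$. Also $\partial_vP=O(1/s)$ and $(\partial_\vep V)\vep=2V+O(\|\vep\|^3/s)$. After reducing $\vartheta$ if necessary, we obtain the following.

\begin{lem}\label{lem:V}
There are constants $\vartheta,b>0$ and $L\ge1$, and a smooth function $V$ on the set $\{|c|\le1,\ v\ne0,\ \|\vep\|\le\vartheta s\}$, such that $XV=0$ and
\begin{gather}
L^{-1}\|\vep\|^2\le V\le L\|\vep\|^2,\qquad (\partial_\vep V)\vep\ge\tfrac32V,\label{eq:V1}\\
\|\partial_\vep V\|\le b\|\vep\|,\qquad \|\partial_vV\|\le b\|\vep\|^2/s.\label{eq:V2}
\end{gather}
\end{lem}

\subsection{Stability analysis}
The last bound in \eqref{eq:V2} says that a given torque perturbs $V$ less as the speed increases. At low speed we use $\|\vep\|^2$ instead. Let Assumption~\ref{ass:torque} hold, pick $\nu>0$ with
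\begin{equation}\label{eq:nu}
\nu\ge\sqrt{\tau_{\max}}+d+\|F\|,
\end{equation}
and put $R=\max\{s,\nu\}$. Fix a smooth $\chi_2:\R\to[0,1]$ equal to $0$ up to $1$ and to $1$ from $2$ on. On the set $\|\vep\|<\vartheta R$ define
$$
U=\chi_2(s/\nu)\,V+(1-\chi_2(s/\nu))\|\vep\|^2 .
$$
The function $U$ inherits \eqref{eq:V1}. Since $Xs=XV=0$, we have $XU=(1-\chi_2)X\|\vep\|^2$. This vanishes unless $s\le2\nu$, and in that case $\|\vep\|\le2\vartheta\nu$. Together with \eqref{eq:V2} and \eqref{eq:nu}, this gives
\begin{gather*}
|XU|\le b_1\nu\|\vep\|^2,\qquad \|\partial_\vep U\|\le b_1\|\vep\|,\qquad \|\partial_vU\|\le b_1\|\vep\|^2/R,\\
\|u-Fv\|\le\nu^2+\nu\|v\|\le b_1\nu R,
\end{gather*}
where $b_1$ depends only on $M$. Insert these bounds in \eqref{eq:split} and in the energy balance $s\dot s=v^T(u-Fv)$. We find a constant $\kappa$, again depending only on $M$, such that almost everywhere
$$
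\dot U\le\Big(-\frac32k_0+\frac{\kappa\nu}2\Big)U,\qquad |\dot R|\le\frac{\kappa\nu}2R .
$$

Suppose now that $\nu=k_0/\kappa$ satisfies \eqref{eq:nu}. Then $\dot U\le-k_0U$ and $\frac{d}{dt}R^2\ge-k_0R^2$, so $U/R^2$ does not increase. If $\|\vep(0)\|<\vartheta R(0)/L$, it follows that
$$
\frac{\|\vep(t)\|}{R(t)}\le L\,\frac{\|\vep(0)\|}{R(0)}<\vartheta .
$$
The solution thus never leaves the domain of $U$, and $U(t)\le e^{-k_0t}U(0)$ for all $t\ge0$. Finally, with $\underline\lambda=\min_q\lambda_{\min}(M(q))$, we have $2R\ge k_0/\kappa+\underline\lambda^{1/2}\|v\|$. Setting
\begin{equation}\label{eq:r}
r_1=\frac{\vartheta}{3L\kappa},\qquad r_2=\frac{\vartheta\,\underline\lambda^{1/2}}{3L},
\end{equation}
we have proved the first main result.

\begin{thm}\label{thm:upper}
For every planar two-link arm there are constants $\kappa,L,r_1,r_2>0$, depending only on $M$, with the following property. Let Assumption~\ref{ass:torque} hold, and use the observer \eqref{eq:obs} with $k(y)=k_0y$, where $k_0>0$ and
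\begin{equation}\label{eq:gain}
k_0\ge\kappa\big(\sqrt{\tau_{\max}}+d+\|F\|\big).
\end{equation}
If $\|\vep(0)\|\le r_1k_0+r_2\|v(0)\|$, then
$$
\|\vep(t)\|\le Le^{-k_0t/2}\|\vep(0)\|\qquad\text{for all }t\ge0,
$$
whether or not $v$ is bounded.
\end{thm}

\begin{rem}
Some restriction on $\vep(0)$ is unavoidable. Let $F=0$ and keep the arm at rest with $\sin q_2\ne0$. The quadratic map $Q(w)=M^{-1}C(q,w)w$ vanishes only at $0$, and the cubic form $\det[w\ \,Q(w)]$ has a nontrivial real zero. Hence $Q(w)=w$ for some $w\ne0$. For $\vep=\varrho w$, equation \eqref{eq:err} reads $\dot\varrho=\varrho^2-k_0\varrho$, whose solution escapes in finite time if $\varrho(0)>k_0$.
\end{rem}

\subsection{Initialization at zero}
The choice $\hat v(0)=0$ is admissible for all $v(0)$ as soon as $r_2\ge1$. We show that this holds for the inertia \eqref{eq:geared} with small $\delta$. In this case $a=\delta a_{12}$, and we may take $c_1=-3$ and $c_2=-2$.

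Let $s=1$. In case 1 above, $\zeta^2\le1-m(-3)/m(1)=O(\delta)$, while $\zeta'\ge\mathrm{const}\cdot\delta$. In case 2, $\zeta^2\ge2a/m(-1)\ge\mathrm{const}\cdot\delta$. In both cases, therefore, $\sigma_i=O(\delta^{-1/2})$.

On the other hand, the coefficients of $\cC$ are $O(\delta)$. For any prescribed $\vartheta$ and small $\delta$, Gronwall's inequality then shows that $W_i$ is defined on $\|\vep\|\le\vartheta$, with $\partial_\vep W_i=I+O(\delta^{1/2})$ there. So \eqref{eq:V1} holds with this $\vartheta$ and $L=2$, and \eqref{eq:V2} holds by compactness. Choosing $\vartheta>6\lambda_{\min}(D)^{-1/2}$ in \eqref{eq:r} yields the next statement.

\begin{prop}\label{prop:zero}
For a planar two-link arm with inertia \eqref{eq:geared} and sufficiently small $\delta>0$, Theorem~\ref{thm:upper} holds with $r_2=1$. Under Assumption~\ref{ass:torque} and \eqref{eq:gain}, the observer started at $\hat v(0)=0$ then converges exponentially for every initial position and velocity of the arm.
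\end{prop}

\section{Lower bounds on the gain}\label{sec:lower}
Throughout this section $F=0$. With zero gain, the linearization of \eqref{eq:err} is
\begin{equation}\label{eq:lin}
M(q)\dot\vep=-2C(q,v)\vep .
\end{equation}
In terms of the momentum error $\tilde p=M\vep$, it reads
\begin{equation}\label{eq:linp}
\dot{\tilde p}=-(C-C^T)M^{-1}\tilde p .
\end{equation}
Call a $C^2$ motion $\bar q$ {\it amplifying} if $\dot{\bar q}$, $M(\bar q)$ and $C(\bar q,\dot{\bar q})$ have a common period $T$, and the monodromy matrix $\Phi$ of \eqref{eq:lin} has an eigenvalue of modulus greater than one.

\subsection{From amplification to instability}
Run an amplifying motion at rate $\omega>0$, that is, let $q(t)=\bar q(\omega t)$. Speeds are multiplied by $\omega$ and net torques by $\omega^2$. Writing $\vep(t)=\omega e(\omega t)$ turns \eqref{eq:err} into
$$
\dot e=-2M^{-1}C(\bar q,\dot{\bar q})e+\big(M^{-1}C(\bar q,e)-K/\omega\big)e .
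$$
Suppose that $\|e\|\le\beta$ and $\|K\|\le\beta\omega$ at all times, with $\beta\le1$. By Gronwall's inequality,
$$
e((j+1)T)=\Phi e(jT)+O(\beta)\|e(jT)\|,
$$
uniformly in $j$, $\omega$ and $K$.

Split $e=e_++e_-$ along the invariant subspaces of $\Phi$ for the eigenvalues of modulus $>1$ and $\le1$. For some $\lambda>0$ there are norms on these subspaces with $|\Phi e_+|\ge(1+3\lambda)|e_+|$ and $|\Phi e_-|\le(1+\lambda)|e_-|$. Choose $\beta$ so small that both components of the remainder have norm at most $\lambda\max\{|e_+|,|e_-|\}$. Then each period preserves the cone $|e_-|\le|e_+|$, and in this cone it multiplies $|e_+|$ by at least $1+2\lambda$. For nonzero $e(0)$ in the cone, this contradicts $\|e\|\le\beta$.

\begin{lem}\label{lem:unstable}
For every amplifying motion $\bar q$ there is $\beta>0$ with the following property. Let $\omega>0$ and $q(t)=\bar q(\omega t)$, and let $K(t)$ be any measurable gain such that $\|K(t)\|\le\beta\omega$ whenever $\|\vep(t)\|\le\beta\omega$. Then there are arbitrarily small initial errors for which the solution of \eqref{eq:err} leaves the ball $\|\vep\|\le\beta\omega$.
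\end{lem}

\subsection{Planar two-link arms}
Let $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. For a planar two-link arm, \eqref{eq:linp} is
$$
\dot{\tilde p}=a\sin q_2\,(2v_1+v_2)\,JM^{-1}\tilde p .
$$
Two maneuvers can be integrated exactly. A motion with $2v_1+v_2=0$ changes the elbow angle and leaves $\tilde p$ unchanged. Next, since $(JM^{-1})^2=-I/\det M$, turning the first joint through the angle $\pi\sqrt{\det M}/(4a\sin q_2)$ with the elbow fixed multiplies $\tilde p$ by
$$
\sqrt{\det M}\,JM^{-1}=MJ/\sqrt{\det M}.
$$
Perform this turn at $q_2=\pi/3$, move the elbow to $2\pi/3$ by the first maneuver, turn again, and bring the elbow back in the same way. Time each piece smoothly from rest to rest, and repeat the cycle. If $M_A$ and $M_B$ are the inertia matrices at the two elbow angles, the monodromy of \eqref{eq:linp} is
$$
-\sqrt{\det M_A/\det M_B}\;M_BM_A^{-1}.
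$$
Its eigenvalues are real and negative, with product one. They are distinct, because $M_A$ and $M_B$ have the same $(2,2)$ entry and different $(1,1)$ entries, and so are not proportional. The motion is therefore amplifying.

At rate $\omega=\mathrm{const}\cdot\min\{v_{\max},\sqrt{\tau_{\max}}\}$ this motion respects both the speed bound and the torque bound. Lemma~\ref{lem:unstable} gives $k^\star\ge\beta\omega$. The matching upper bounds are \eqref{eq:known} and Theorem~\ref{thm:upper}.

\begin{thm}\label{thm:exact}
For every frictionless planar two-link arm there are $\beta_1,\beta_2>0$ such that, for all $v_{\max}>0$ and $\tau_{\max}\ge0$,
$$
\beta_1\min\{v_{\max},\sqrt{\tau_{\max}}\}\le k^\star(v_{\max},\tau_{\max})\le\beta_2\min\{v_{\max},\sqrt{\tau_{\max}}\}.
$$
The upper bound remains valid if only constant scalar gains are allowed and local exponential stability is required.
\end{thm}

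\subsection{Spatial two-joint arms}\label{sec:spatial}
A torque bound is of no help if some {\it free} motion is amplifying, since that motion can be run at any rate. We look for such motions with the inertia \eqref{eq:geared}.

Denote the mean over a period by $\<\cdot\>$. By Picard iteration, a $T$-periodic system $\dot x=(\delta A_1+\delta^2A_2+O(\delta^3))x$ with $\<A_1\>=0$ has monodromy
\begin{equation}\label{eq:avg}
I+T\delta^2S+O(\delta^3),\qquad S=\Big\<A_2+A_1\int_0^tA_1\Big\>.
\end{equation}
If $S$ has an eigenvalue with positive real part, the monodromy has an eigenvalue of modulus greater than one for all small $\delta>0$.

For any serial arm with two revolute joints, $N$ depends only on $q_2$ and $N_{22}$ is constant. Write $f=N_{11}$ and $h=N_{12}$, and consider the signed area
$$
\mathcal A=\oint h\,df,
$$
taken over one turn of the second joint. It vanishes for planar arms. Suppose that $\mathcal A\ne0$. This condition and equation \eqref{eq:lin} are preserved when the two coordinates are rescaled, so we may assume $D=I$.

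Take the free motion with $(Mv)_1=1$, $v^TMv=2$ and $v_2>0$. By these two conservation laws, its velocity is a periodic function of $q_2$, with
$$
v_2=1+\tfrac\delta2(f-N_{22})+O(\delta^2),\qquad
\frac{v_1}{v_2}=1-\delta\big(h+\tfrac32f-\tfrac12N_{22}\big)+O(\delta^2).
$$
Here $C-C^T=\delta(f'v_1+h'v_2)J$, where primes now denote $d/dq_2$. With $q_2$ as the independent variable, \eqref{eq:linp} has
$$
A_1=-(f'+h')J,\qquad A_2=f'\big(h+\tfrac32f-\tfrac12N_{22}\big)J+(f'+h')JN .
$$
Both $A_1$ and $A_1\int A_1$ are derivatives of periodic functions. Using $\oint f\,dh=-\mathcal A$, we get
$$
TS=\mathcal AJ+\mathcal AJ\begin{pmatrix}-1&1\\1&0\end{pmatrix}
=\mathcal A\begin{pmatrix}1&1\\0&-1\end{pmatrix}.
$$
The eigenvalues are $\pm\mathcal A$, so this free motion is amplifying for small $\delta$.

\subsection{Planar arms with three or more links}
Let $N$ be given by \eqref{eq:planar} with $n\ge3$, and put $H=D^{-1}=\mathrm{diag}(H_1,\dots,H_n)$. The conservation laws no longer determine a periodic free motion, and we have to construct one.

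\medskip\noindent{\it Step 1: periodic motions under a constant torque.}
We seek $q=q^0+\delta\xi$, where
$$
q^0(t)=(wt,\ t+\pi/2,\ t,\ \psi_4,\dots,\psi_n),
$$
$w$ and $\psi=(\psi_4,\dots,\psi_n)$ are constants, and $\xi$ is $C^2$, $2\pi$-periodic and of zero mean. Let $\mathcal T=\frac12\dot q^TN\dot q$ and
$$
\mathcal R[q]=N\ddot q+C_N\dot q=\tfrac{d}{dt}(N\dot q)-\nabla_q\mathcal T,\qquad \mu=\<\mathcal R[q]\>=-\<\nabla_q\mathcal T\>.
$$
The function $\mathcal R[q]$ is periodic because $N$ does not depend on $q_1$. Consider the equation
\begin{equation}\label{eq:LS}
\ddot\xi+H(\mathcal R[q]-\mu)=0 .
\end{equation}
At $\delta=0$ the second term is independent of $\xi$, and $\xi\mapsto\ddot\xi$ is an isomorphism between the zero-mean periodic functions of class $C^2$ and those of class $C^0$. For small $\delta$, the implicit function theorem gives a solution $\xi$ that is smooth in $(w,\psi,H,\delta)$, also at values where some $H_j$ vanish.

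For $H\succ0$, equation \eqref{eq:LS} says that $q$ solves \eqref{eq:model} with the constant torque $u=\delta\mu$. We have $\mu_1=0$, since $\mathcal T$ does not depend on $q_1$. The kinetic energy is periodic, so the work over a period vanishes, which gives $\mu_2+\mu_3=0$. The motion is therefore free as soon as
\begin{equation}\label{eq:bif}
\mu_3=\dots=\mu_n=0 .
\end{equation}

\medskip\noindent{\it Step 2: a free motion for $n=3$.}
Along $q^0$ the absolute angular speeds are $w_i=w+i-1$. Let $\phi_{ij}=\theta_j-\theta_i$, and let $\phi^0_{ij}$ be its value along $q^0$. For $(i,j)=(1,2),(2,3),(1,3)$ we have, in this order,
$$
\sin\phi^0_{ij}=\cos t,\ \sin t,\ \cos2t,\qquad \cos\phi^0_{ij}=-\sin t,\ \cos t,\ -\sin2t .
$$
With $f_{ij}=a_{ij}(w_i^2\ell_j-w_j^2\ell_i)$, the solution of \eqref{eq:LS} at $\delta=0$ is
$$
\xi^0=H\big(f_{12}\cos t+f_{23}\sin t+\tfrac14f_{13}\cos2t\big).
$$
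Expanding in $\delta$ and integrating the terms in $\dot\xi^0$ by parts gives
\begin{align}
\<\dot\theta_i\dot\theta_j\sin\phi_{ij}\>&=\delta\big\<\cos\phi^0_{ij}\,(w_i^2\ell_j-w_j^2\ell_i)^T\xi^0\big\>+O(\delta^2),\label{eq:m1}\\
\<\dot\theta_i\sin\phi_{ij}\>=\<\dot\theta_j\sin\phi_{ij}\>&=\delta\big\<\cos\phi^0_{ij}\,(w_i\ell_j-w_j\ell_i)^T\xi^0\big\>+O(\delta^2).\label{eq:m2}
\end{align}
Put $\gamma_i=H_1+\dots+H_i$, so that $\ell_i^TH\ell_j=\gamma_{\min\{i,j\}}$. Put also $w_{ij}=w_i+w_j$ and $\Lambda(w)=\gamma_2w_1^2-\gamma_1w_2^2$. Then
\begin{equation}\label{eq:gram}
\ell_2^THf_{12}=\ell_3^THf_{12}=a_{12}\Lambda,\qquad
\ell_i^THf_{23}=-a_{23}w_{23}\gamma_i\quad(i=1,2).
\end{equation}
By \eqref{eq:m1} and \eqref{eq:gram},
$$
\mu_3=\sum_{i=1}^2a_{i3}\<\dot\theta_i\dot\theta_3\sin\phi_{i3}\>
=-\tfrac\delta2\,a_{12}a_{23}w_{23}\Lambda(w)+O(\delta^2).
$$
The function $\Lambda$ vanishes at
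$$
w^*=\big(\sqrt{\gamma_2/\gamma_1}-1\big)^{-1}>0 .
$$
At this point all $w_i$ are positive and $d\Lambda/dw=2\gamma$, where $\gamma=w_1\gamma_2-w_2\gamma_1=\sqrt{\gamma_1\gamma_2}>0$. The implicit function theorem, applied to $\mu_3/\delta$, gives a free motion with $w=w^*+O(\delta)$.

\medskip\noindent{\it Step 3: amplification for $n=3$.}
Introduce the matrices
$$
E_{ij}=w_i\ell_j\ell_i^T-w_j\ell_i\ell_j^T,\quad
Y_{ij}=\ell_j\ell_i^T+\ell_i\ell_j^T,\quad
\Omega_{ij}=\ell_j\ell_i^T-\ell_i\ell_j^T .
$$
For fixed $w$, expand $C_N=C^0+\delta C^1+O(\delta^2)$ along the motion of Step 1. Equation \eqref{eq:lin} then has $A_1=-2HC^0$ and $A_2=2HN(q^0)HC^0-2HC^1$, where
\begin{align*}
C^0&=a_{12}E_{12}\cos t+a_{23}E_{23}\sin t+a_{13}E_{13}\cos2t,\\
N(q^0)&=\mathrm{const}-a_{12}Y_{12}\sin t+a_{23}Y_{23}\cos t-a_{13}Y_{13}\sin2t .
\end{align*}
Since $\<A_1\>=0$ for every $w$, formula \eqref{eq:avg} holds locally uniformly in $w$. It is thus enough to compute $S$ at $w^*$. Its three parts are
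\begin{align*}
\Big\<A_1\int_0^tA_1\Big\>&=2a_{12}a_{23}H(E_{23}HE_{12}-E_{12}HE_{23}),\\
\<2HN(q^0)HC^0\>&=a_{12}a_{23}H(Y_{23}HE_{12}-Y_{12}HE_{23}),\\
\<-2HC^1\>&=-a_{12}a_{23}w_{23}\gamma H\Omega_{12}.
\end{align*}
The last line follows from \eqref{eq:CN}, \eqref{eq:m2} and \eqref{eq:gram}. In it, the pair $(2,3)$ contributes nothing because $\Lambda(w^*)=0$, and the pair $(1,3)$ contributes nothing because $\xi^0$ has no term in $\sin2t$.

For $j=i+1$ we have $Y_{ij}+2E_{ij}=w_{ij}\Omega_{ij}$. Hence $S=a_{12}a_{23}HZ$, with
\begin{align*}
Z={}&w_{23}\Omega_{23}HE_{12}-w_{12}\Omega_{12}HE_{23}-w_{23}\gamma\Omega_{12}\\
={}&w_{23}(\ell_3-\ell_2)(w_1\gamma_2\ell_1-w_2\gamma_1\ell_2)^T\\
&+w_{12}(\gamma_2\ell_1-\gamma_1\ell_2)(w_2\ell_2-w_3\ell_3)^T-w_{23}\gamma\Omega_{12}.
\end{align*}
In each rank-one term the two vectors are $H$-orthogonal, and $\Omega_{12}$ is skew. So $\mathrm{tr}\,S=0$. Next, $Z=\sum_{i,j}\hat Z_{ij}\ell_i\ell_j^T$, where
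\begin{equation}\label{eq:Z}
\hat Z=\begin{pmatrix}
0&w_{12}w_2\gamma_2+w_{23}\gamma&-w_{12}w_3\gamma_2\\
-w_{23}(w_1\gamma_2+\gamma)&(w_{23}-w_{12})w_2\gamma_1&w_{12}w_3\gamma_1\\
w_{23}w_1\gamma_2&-w_{23}w_2\gamma_1&0
\end{pmatrix}.
\end{equation}
Adding the third row and $\gamma_1/\gamma_2$ times the first row to the second turns the latter into $w_{23}\gamma\,(-1,\ \gamma_1/\gamma_2,\ 0)$. Expansion along the last column then gives
$$
\det\hat Z=-w_{12}w_{23}^2w_3\,\gamma\gamma_1\gamma_2\ne0 .
$$
The real $3\times3$ matrix $S$ thus has a nonzero real eigenvalue. Since its trace is zero, it has an eigenvalue with positive real part. The free motion of Step~2 is therefore amplifying for small $\delta$.

\medskip\noindent{\it Step 4: more than three links.}
We treat $\bar H=(H_4,\dots,H_n)$ as a second small parameter. At $\bar H=0$, equation \eqref{eq:LS} gives $\xi_j=0$ for $j\ge4$, so links $3,\dots,n$ move as one body. If also $\psi=0$, we recover the three-link problem, with $a_{i3}$ replaced by $\sum_{j\ge3}a_{ij}$ for $i=1,2$.

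At $\delta=0$ we have $\mu_3=0$ identically, and $(\mu_4,\dots,\mu_n)$ is the gradient in $\psi$ of
$$
-w_3^2\sum_{3\le i<j}a_{ij}\cos(\psi_{i+1}+\dots+\psi_j).
$$
For every $w$ near $w^*$, this function has a nondegenerate minimum at $\psi=0$. Consequently the map $(\mu_3/\delta,\mu_4,\dots,\mu_n)$ vanishes at $(w,\psi,\bar H,\delta)=(w^*,0,0,0)$, and its Jacobian in $(w,\psi)$ is block triangular and invertible there. So \eqref{eq:bif} has a solution $(w,\psi)$ that is smooth in $(\bar H,\delta)$ near zero, and $\psi=0$ when $\delta=0$.

Along this solution, \eqref{eq:lin} can be written as
$$
(I+\delta HN)\dot\vep=-2\delta HC_N\vep,
$$
which is regular at $\bar H=0$. Since $\<C_N\>=0$ at $\delta=0$, the monodromy has the form $I+2\pi\delta^2\Sigma(\bar H,\delta)$ with $\Sigma$ continuous.

At $\bar H=0$ the subspace $\vep_4=\dots=\vep_n=0$ is invariant. On it, $A_1$ has zero mean for every $(w,\psi)$. Indeed, along $q^0$ the terms of \eqref{eq:CN} with $i\ge3$ have a zero leading $3\times3$ block, and the other terms oscillate. So \eqref{eq:avg} applies on this subspace uniformly in $(w,\psi)$, and the restriction of $\Sigma(0,0)$ to it is the matrix $S$ of Step~3. By continuity, $\Sigma(\bar H,\delta)$ has an eigenvalue with positive real part for all small $(\bar H,\delta)$.

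\medskip
It remains to apply Lemma~\ref{lem:unstable} to the free motions found here and in Section~\ref{sec:spatial}. Taking $\omega$ proportional to $v_{\max}$ bounds $k^\star$ from below, and \eqref{eq:known} bounds it from above. The lemma also covers gains scheduled on $\hat v$, because $\|\hat v\|=O(\omega)$ as long as $\|\vep\|\le\beta\omega$. We have proved the following.

\begin{thm}\label{thm:linear}
Let $F=0$ and $M=D+\delta N$, with $D$ diagonal and positive definite. Suppose that $N$ is the link inertia of one of the following arms:
\begin{itemize}
\item[(a)] a serial arm with two revolute joints and $\oint N_{12}\,dN_{11}\ne0$;
\item[(b)] a planar arm with three links;
\item[(c)] a planar arm with $n>3$ links, where $D_4,\dots,D_n$ exceed a threshold that depends on $N,D_1,D_2,D_3$.
\end{itemize}
Then for every sufficiently small $\delta>0$ there are $\beta_1,\beta_2>0$ such that
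$$
\beta_1v_{\max}\le k^\star(v_{\max},\tau_{\max})\le\beta_2v_{\max}
\qquad\text{for all }v_{\max}>0,\ \tau_{\max}\ge0 .
$$
Moreover, let a scheduled gain satisfy $\|K(t)\|\le\varphi(\|\hat v(t)\|)$, with $\varphi$ nondecreasing and $\varphi(x)/x\to0$ as $x\to\infty$. Then the solution $\vep=0$ of \eqref{eq:err} is unstable along some free motion.
\end{thm}

\section{Examples}\label{sec:ex}
The three examples below are obtained by direct calculation.

\begin{example}{\it Open-loop control of a two-link arm.}
{\rm The arm simulated in \cite{CDL} has $a_{11}=70/3$ and $a_{12}=a_{22}=15$, in SI units. The switching logic is applied there to the input $u=(\sin t,\ 1+\sin2t)$. Since $\|u\|\le\sqrt5$, Theorem~\ref{thm:upper} shows that any fixed gain $k_0\ge\kappa(5^{1/4}+\|F\|)$ gives local exponential stability. The same gain works if the damping is removed and $u=(1,0)$. In that case $\dot p=1$, so the speed tends to infinity and \eqref{eq:CDL} provides no finite gain.}
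\end{example}

\begin{example}{\it Base and shoulder with offsets.}
{\rm Let the first axis be vertical and the second horizontal. In the frame turning with the first joint, place a unit mass at $(l_1+l\cos q_2,\ l_2,\ l\sin q_2)$. Then
$$
N_{11}=(l_1+l\cos q_2)^2+l_2^2,\qquad N_{12}=l_2l\sin q_2,\qquad \mathcal A=-2\pi l_1l_2l^2 .
$$
If $l$ and both offsets are nonzero, Theorem~\ref{thm:linear}(a) applies. The number of joints alone thus does not decide whether scheduling is needed.}
\end{example}

\begin{example}{\it A planar three-link arm.}
{\rm Take $D=\mathrm{diag}(1,1/3,1/3)$. Then $(\gamma_1,\gamma_2,\gamma_3)=(1,4,7)$ and $w^*=1$, so along the amplifying free motion all three joints turn at nearly the same speed. Formula \eqref{eq:Z} gives
$$
\hat Z=\begin{pmatrix}0&34&-36\\-30&4&9\\20&-10&0\end{pmatrix},\qquad
\det(\lambda I-HZ)=\lambda^3+1560\lambda+16200 .
$$
The real root lies between $-10$ and $-9.7$, so the complex roots have real part between $4.85$ and $5$. For small $\delta$, along this motion run at rate $\omega$, a constant gain $k_0$ is unstable whenever $k_0\le4.8\,a_{12}a_{23}\delta^2\omega$.}
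\end{example}

\section{Conclusions and discussion}\label{sec:concl}
For planar two-link arms, a torque bound can replace the speed bound in the observer of \cite{CDL}. A constant gain then gives local exponential stability at all speeds, and without friction its square-root dependence on the torque is optimal. For the frictionless geared arms of Theorem~\ref{thm:linear}, free motions amplify the error. There the linear growth of the gain schedule in \cite{CDL} is optimal, and no nonlinear gain function avoids it.

These results fix the order of growth in speed and torque, but not the best constants. They concern the structure \eqref{eq:obs}, with an exact model and exact measurements. We have not shown that Theorem~\ref{thm:linear} holds for direct-drive arms, nor that the initialization at zero of Proposition~\ref{prop:zero} succeeds without large rotor inertias. Both questions remain open.

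\begin{thebibliography}{99}

\bibitem{NT}
S.~Nicosia and P.~Tomei, ``Robot control by using only joint position measurements,'' \emph{IEEE Trans. on Automatic Control}, vol.~35, no.~9, pp.~1058--1061, 1990.

\bibitem{BN}
H.~Berghuis and H.~Nijmeijer, ``A passivity approach to controller-observer design for robots,'' \emph{IEEE Trans. on Robotics and Automation}, vol.~9, no.~6, pp.~740--754, 1993.

\bibitem{EL}
M.~Erlic and W.-S.~Lu, ``A reduced-order adaptive velocity observer for manipulator control,'' \emph{IEEE Trans. on Robotics and Automation}, vol.~11, no.~2, pp.~293--303, 1995.

\bibitem{Celani}
F.~Celani, ``A Luenberger-style observer for robot manipulators with position measurements,'' in \emph{14th Mediterranean Conf. on Control and Automation}, 2006. arXiv:math/0507072.

\bibitem{AOV}
A.~Astolfi, R.~Ortega, and A.~Venkatraman, ``A globally exponentially convergent immersion and invariance speed observer for mechanical systems with non-holonomic constraints,'' \emph{Automatica}, vol.~46, no.~1, pp.~182--189, 2010.

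\bibitem{SAK}
{\O}.~N.~Stamnes, O.~M.~Aamo, and G.-O.~Kaasa, ``A constructive speed observer design for general Euler--Lagrange systems,'' \emph{Automatica}, vol.~47, no.~10, pp.~2233--2238, 2011.

\bibitem{BBL}
G.~Besan\c{c}on, S.~Battilotti, and L.~Lanari, ``A new separation result for a class of quadratic-like systems with application to Euler--Lagrange models,'' \emph{Automatica}, vol.~39, no.~6, pp.~1085--1093, 2003.

\bibitem{Yang}
Q.~Yang, H.~Fang, J.~Chen, Z.-P.~Jiang, and M.~Cao, ``Distributed global output-feedback control for a class of Euler--Lagrange systems,'' \emph{IEEE Trans. on Automatic Control}, vol.~62, no.~9, pp.~4855--4861, 2017. arXiv:1907.00220.

\bibitem{CDL}
A.~Cristofaro and A.~De~Luca, ``Reduced-order observer design for a robotic manipulator,'' arXiv:2111.11900, 2021.

\bibitem{AL}
M.~A.~M.~Alwash and N.~G.~Lloyd, ``Non-autonomous equations related to polynomial two-dimensional systems,'' \emph{Proc. of the Royal Society of Edinburgh, Sect.~A}, vol.~105, pp.~129--152, 1987.

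\bibitem{CH}
S.-N.~Chow and J.~K.~Hale, \emph{Methods of Bifurcation Theory}. Springer, 1982.

\end{thebibliography}
\end{document}
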